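# ROUGHNESS THRESHOLDS FOR IDENTIFYING STRUCTURED LATENT FACTOR CURVES FROM A FINITE RECORD

Claude

*Autonomous unpublished manuscript*

**Abstract:** In a nonlinear structured latent factor model for functional data, each manifest curve is an unknown function of a prescribed subset of latent curves. Existing structural identifiability results treat the links as known, or let the latent vector range over an open set. A functional record supplies only one latent trajectory of finite duration. We determine when this is enough. For Gaussian process factors, let $h_k$ be the smallest sum of Hölder exponents over the loading patterns that contain factor $k$. Suppose that this factor satisfies the usual intersection condition and has no pure indicator. A finite record then identifies it, up to a monotone transformation, if and only if $h_k<1$. Beyond a second threshold, $h_k=2$, the factor curves that fit the data exactly are dense in the space of continuous functions. Both boundary cases are settled. In particular, under squared exponential or AR(1) dependence, a factor is identifiable only if it has a pure indicator.

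*Key words and phrases:* Functional data; Gaussian process; Identifiability; Local time; Structured latent factor model.

## 1. Introduction

Structured latent factor models give meaning to factors by specifying which manifest variables depend on which factors. Chen, Li and Zhang (2020) showed for generalized linear links that a factor is identifiable exactly when it is the only member common to all loading patterns containing it. We call this the intersection condition.

Wang, Zhang and Shi (henceforth WZS) proposed a version of the model for functional data, with multivariate nonparametric links and Gaussian process factor curves. They state the intersection condition for given links. Their consistency results treat the scores given the links, and the links given consistent scores. Their algorithm, however, estimates both.

Unknown links have been studied in representation learning. Von Kügelgen et al. (2021) and Lyu et al. (2022) identify the factors shared by two invertible views, and Yao et al. (2024) extend this to arbitrary overlapping views. Zheng, Ng and Zhang (2022) and Matthes, Han and Shen (2026) use sparsity of the Jacobian. These exact results require the latent vector to range over an open set. Lyu et al. (2022) also give an approximate bound for independent samples. A different approach restricts the temporal law of the competing factors (Singer and Coifman, 2008; Schell and Oberhauser, 2023), and so does not rely on the loading structure.

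A record of one subject on $[0,T]$ evaluates the links only along one curve, however often it is sampled and however many variables are measured. This raises a question that we have not found in the literature: *can the loading structure identify a factor curve from a record of finite length when the links are unknown?*

The answer depends on the roughness of the curves, through the index $h_k$ defined in (2.5). Firstly, we prove identifiability when $h_k<1$. This removes the open-support assumption, since the trajectory may have Lebesgue measure zero and all but one of its observed projections may be simple arcs. Secondly, we prove that the condition is sharp, including at equality, even for infinitely differentiable links. Thirdly, we locate the exact threshold beyond which the data are compatible with essentially any factor curve.

The values 1 and 2 are the classical thresholds for a Gaussian curve to have interior points and double points; see Pitt (1978) and, for the critical cases, Talagrand (1998) and Dalang, Mueller and Xiao (2017). Our contribution is to show that they govern identifiability, and that a single pattern decides the outcome. The role of connected slices in passing from local to global identification appears in Matthes, Han and Shen (2026). Our counterexamples exploit disconnected slices of the trajectory.

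Section 2 gives the model and the definition of identifiability. Section 3 states the theorems, Section 4 applies them to specific designs, and Section 5 lists what remains open. The proofs are in the Supplementary Materials below.

## 2. Model and Methodology

### 2.1 Nonlinear Structured Latent Factor Model

Let $x(t)=(x_1(t),\ldots,x_K(t))$, and let $x_\Delta$ be its subvector indexed by $\Delta$. The model of WZS is

$$Y_j(t_i)=f_j\big(x_{\Delta_j}(t_i)\big)+\varepsilon_j(t_i),\qquad j=1,\ldots,J, \tag{2.1}$$

with independent $\mathcal N(0,\sigma^2)$ errors. The known nonempty sets $\Delta_j$ are the row supports of the structured index matrix. We call them *patterns*. Collect the links of the $J_\Delta$ variables with pattern $\Delta$ into one map $F_\Delta:\mathbb R^\Delta\to\mathbb R^{J_\Delta}$.

**Assumption 1.** For every pattern, $J_\Delta>2|\Delta|$ and $F_\Delta$ is *regular*: it is $C^\infty$ and injective, and its Jacobian has full column rank everywhere.

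This is the favourable situation in which each pattern is measured by enough variables to lose no information. The bound on $J_\Delta$ is used only in Theorem 3.

**Assumption 2.** The true factors are independent centred Gaussian processes with

$$\operatorname{Cov}\{x_m(t),x_m(u)\}=v_m\exp\{-\tfrac12 w_m|t-u|^{2H_m}\},\qquad v_m,w_m>0. \tag{2.2}$$

Either all $H_m\in(0,1)$ (the *rough case*) or all $H_m=1$ (the *smooth case*).

The smooth case is the squared exponential model of WZS. The choice $H_m=1/2$ is the continuous-time AR(1) model, the alternative that they mention.

### 2.2 Structured Identifiability from a Finite Record

Let the observation times be dense in $[0,T]$. As in Definition 1 of WZS, the scores are parameters. Thus Assumption 2 describes the true curve and is not imposed on its competitors. A continuous curve $\tilde x$ with regular links $\tilde F_\Delta$ gives the same distribution of the data exactly when

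$$\tilde F_\Delta(\tilde x_\Delta(t))=F_\Delta(x_\Delta(t))\quad\text{for all }t\in[0,T]\text{ and all patterns }\Delta. \tag{2.3}$$

If such links exist, we call $\tilde x$ *compatible* with the record $[0,T]$.

**Definition 1.** Factor $k$ is *identifiable on* $E\subseteq[0,T]$ *from the record* $[0,T]$ if, for every compatible $\tilde x$, there is a strictly monotone $\psi$ such that $\tilde x_k(t)=\psi(x_k(t))$ for all $t\in E$.

A monotone transformation must be allowed, because the links can absorb it. The intersection condition is

$$\bigcap_{\Delta\ni k}\Delta=\{k\}, \tag{2.4}$$

where $\Delta$ runs over the patterns.

Two cases are immediate. If the intersection contains some $m\ne k$, then replacing $x_k$ by $x_k+cx_m$ gives a compatible curve for every $c$. If $\{k\}$ is itself a pattern, so that the factor has a *pure indicator*, then (2.3) identifies it on all of $[0,T]$. Theorems 1–3 therefore assume that **(2.4) holds and factor $k$ has no pure indicator**.

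Define

$$H(\Delta)=\sum_{m\in\Delta}H_m,\qquad h_k=\min_{\Delta\ni k}H(\Delta). \tag{2.5}$$

## 3. Identifiability Properties

In the following theorems, Assumptions 1 and 2 hold. "Almost surely" refers to the true curve, and the exceptional set does not depend on the links.

**Theorem 1.** *If $h_k<1$, the following hold almost surely.*

*(i) For every bounded interval $I\subset[0,\infty)$, factor $k$ is identifiable on $I$ from the record $[0,T]$ for all sufficiently large $T$.*

*(ii) For every $T>0$, almost every $t\in[0,T]$ has a neighbourhood on which factor $k$ is identifiable from the record $[0,T]$.*

*If $H_1=\cdots=H_K$, both statements remain true when the true and competing links are only required to be bi-Lipschitz on bounded sets.*

**Theorem 2.** *If $h_k\ge1$, then almost surely, for every $T$, factor $k$ is identifiable from the record $[0,T]$ on no interval of positive length. If $h_k>1$, it is identifiable on no set of positive Lebesgue measure.*

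**Theorem 3.** *Suppose that $h_k\ge2$ in the rough case, or $h_k\ge3$ in the smooth case. Then almost surely, for every $T$,*

$$\{\tilde x_k:\ \tilde x\text{ is compatible with the record }[0,T]\}\quad\text{is dense in }C[0,T].$$

*In every other case this set is almost surely not dense for all large $T$.*

If all $H_m\ge1/2$, every pattern with two or more factors has $H(\Delta)\ge1$. This gives a simple design rule.

**Corollary 1.** *Suppose that all $H_m\ge1/2$, as for squared exponential or AR(1) factors. Almost surely, a factor is identifiable on an interval from a finite record if and only if it has a pure indicator.*

**Remark 1.** Theorem 1 combines two effects. Roughness in every direction, together with (2.4), forces a competing factor to have zero derivative with respect to the other factors along the trajectory. This can be integrated once the projection of the trajectory on one pattern fills an open set. That is why (2.5) involves a minimum.

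**Remark 2.** The thresholds do not depend on $J$. Adding manifest variables to existing patterns cannot repair the failures in Theorems 2 and 3. There is no conflict with the theorems of WZS, which condition on the links or on the scores. Our results show that these conditional statements do not combine into joint identification over smooth links.

**Remark 3.** The competing links that we construct are $C^\infty$, whereas draws from a squared exponential prior are analytic. A restriction to analytic links cannot give stable identification. Approximating $\tilde F_\Delta$ by analytic maps gives mean curves arbitrarily close to the true ones, while the factor curve remains $\tilde x$.

## 4. Examples

**(i) Three factors measured in pairs.** Scenario 1 of WZS has patterns $\{1,2\}$, $\{1,3\}$ and $\{2,3\}$. With a common exponent $H$, we have $h_k=2H$, so the factors are identifiable exactly when $H<1/2$. The AR(1) model lies on the threshold and is not identifiable. With $(H_1,H_2,H_3)=(0.2,0.7,0.9)$, the first two factors are identifiable and the third is not.

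In the smooth case the proof of Theorem 2 gives more. Near all but finitely many times, every smooth local change of $x_k$ with small enough supremum norm is compatible.

**(ii) One small pattern suffices.** Take patterns $\{1,2\}$ and $\{1,3,4,5,6\}$, with $H=0.4$. Then $h_1=0.8$, and factor 1 is identifiable. Yet by Lemma 2 below the trajectory is a null set in $\mathbb R^6$, and its projection on the second pattern never visits a point twice.

**(iii) Four factors measured in triples.** Take all four triples as patterns, with squared exponential factors. Every factor satisfies (2.4), but $h_k=3$. Any continuous function is then a uniform limit of versions of $x_k$ that fit the data exactly.

## 5. Discussion

With unknown links and one finite record, the intersection condition must be supplemented by a pure indicator or by $h_k<1$. For smooth curves without pure indicators, any uniqueness of a fitted factor comes from the prior or from other restrictions.

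Three questions remain. At $h_k=1$ we exclude identification on every interval, but do not decide whether it can hold on a nowhere dense set of positive measure. For $1\le h_k<2$ our competitors are small perturbations, so approximate recovery is not excluded. Finally, we have not treated merely continuous links, or models that mix smooth and rough factors.

## Supplementary Materials

Sections S1–S4 treat the rough case, and S5 treats the smooth case. We write $\operatorname{vol}$ for Lebesgue measure and $e_m$ for a coordinate vector.

### S1. Preliminaries

Put $z^{t,r}_m(u)=r^{-H_m}\{x_m(t+ru)-x_m(t)\}$ for $0<r\le1$. We use four standard facts.

**(P1) Scaling.** On bounded sets, $\operatorname{Var}\{x_m(t)-x_m(u)\}\asymp|t-u|^{2H_m}$. The oscillation of $z^{t,r}$ over a unit interval has uniformly bounded moments of every order. As $r\downarrow0$, $z^{t,r}$ converges in law, locally uniformly, to a process $B$ whose coordinates are nonzero multiples of independent fractional Brownian motions.

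By (2.2), the covariance of $z_m^{t,r}(u)$ with a fixed $x_m(t')$ is $O(r^{H_m}+r^{1-H_m})$. Its covariance with $z_m^{t',r}(u')$, for $t'\neq t$, is $O(r^{2-2H_m})$. These quantities are therefore asymptotically independent.

**(P2) Shifts.** The spectral density of $x_m$ is a multiple of a symmetric stable density, and is of exact order $(1+|\lambda|)^{-1-2H_m}$. By the Cameron–Martin theorem, adding $b\in C_c^\infty(\mathbb R)$ to $x_m$ gives an equivalent law. Its density has second moment at most

$$\exp\Big\{C\int|\hat b(\lambda)|^2(1+|\lambda|)^{1+2H_m}\,d\lambda\Big\}. \tag{S.1}$$

Equivalence also holds for $B$ on $[0,1]$ and smooth $b$ with $b(0)=0$.

Fubini's theorem gives the following *shift principle*. Let $\chi\in C_c^\infty(\mathbb R)$, and let $\mathcal E$ be an event. If $\{y\in\mathbb R^\Delta:x+y\chi\in\mathcal E\}$ is almost surely null, then $P(\mathcal E)=0$.

**(P3) Local time.** A stationary Gaussian process with the spectral behaviour in (P2) is locally nondeterministic (Berman, 1973). Consequently, if $H(\Delta)<1$, there is almost surely a jointly continuous function $L_\Delta(y,T)$ such that

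$$\operatorname{vol}\{t\in[0,T]:x_\Delta(t)\in V\}=\int_VL_\Delta(y,T)\,dy$$

for all $T$ and all Borel $V$ (Pitt, 1978; Geman and Horowitz, 1980).

In particular, $x_k$ is injective on no set $E$ of positive measure. Indeed, $\operatorname{vol}(E)=\int\!\int_E L_{\{k\}}(a,dt)\,da$, and $L_{\{k\}}(a,dt)$ is atomless and carried by $\{t:x_k(t)=a\}$.

**(P4) Ergodicity.** The covariances tend to zero, so $x$ is mixing. This also holds in the smooth case.

**Lemma 1.** *For fixed $t$, almost surely*

$$\text{every point of }\mathbb R^K\text{ is a limit point of }z^{t,r}(1)\text{ as }r\downarrow0. \tag{S.2}$$

*Hence, almost surely, each $x_m$ is monotone on no interval. Moreover, any $C^\infty$ function $G$ with $G(x(u))=0$ on a time interval has all its derivatives equal to zero at those points $x(u)$.*

*Proof.* Fix a ball $V$ and $r_0>0$. By (P1), $P\{z^{t,r}(1)\in V\}$ tends to some $2c>0$. By asymptotic independence, we can successively choose $r_0>r_1>r_2>\cdots$ so that $z^{t,r_1}(1),\ldots,z^{t,r_n}(1)$ all miss $V$ with probability at most $(1-c)^n$. Countably many choices of $V$ and $r_0$ give (S.2). It then holds at all rational $t$, which excludes monotonicity.

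Let $t$ be a rational interior point of the interval, and suppose that the Taylor series of $G$ at $x(t)$ is nonzero. Give variable $m$ the weight $H_m$. Let $q\neq0$ be the sum of the terms of least weighted degree, say $a$. Along a sequence with $z^{t,r}(1)\to z$, Taylor's formula gives

$$0=r^{-a}G(x(t+r))\to q(z).$$

By (S.2), $q$ vanishes identically, a contradiction. Continuity extends the conclusion to all times in the interval. ∎

For $\psi:\mathbb R\to\mathbb R$, let $\Psi$ denote the map that applies $\psi$ to coordinate $k$ and fixes the others. The next lemma is a variant of the critical-dimension results cited in Section 1. We prove the form we need by adapting the area argument of Lévy (1940).

**Lemma 2.** *(a) If $H(\Delta)\ge1$, then $x_\Delta(\mathbb R)$ is almost surely null.*

*(b) Let $H(\Delta)\ge2$ and $k\in\Delta$, and let $\psi$ be smooth with bounded positive derivative. Almost surely, $x_\Delta(s)\ne\Psi(x_\Delta(s'))$ for all $s\ne s'$.*

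*Proof.* In (a), let $p=1$ and $Z(s)=x_\Delta(s)$ on a compact interval. In (b), let $p=2$ and $Z(s,s')=x_\Delta(s)-\Psi(x_\Delta(s'))$ on a product of two disjoint compact intervals of equal length.

It suffices to show that the image of $Z$ is null. In (b), a shift $y\chi$, with $\chi=1$ on the first interval and $\chi=0$ on the second, translates the image by $y$. The shift principle then shows that the image misses 0. Countably many such products cover $\{s\ne s'\}$.

Cut the domain into $O(r^{-p})$ cubes of side $r$. On each cube, subtract the value at the lower corner and divide coordinate $m$ by $r^{H_m}$. The image of the cube under $Z$ has volume $r^{H(\Delta)}V$, where $V$ is the volume of the rescaled image. By (P1), $V$ has bounded moments. This settles the case $H(\Delta)>p$.

Let $H(\Delta)=p$. We need $\mathrm EV\to0$ uniformly over the cubes. By (P1), any sequence of rescaled fields with $r\to0$ has a subsequence converging in law on $[0,1]^p$ to

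$$W(u)=B(u)\qquad\text{or}\qquad W(u,u')=B(u)-\Lambda B'(u').$$

Here $B'$ is an independent copy of $B$, and $\Lambda$ is an invertible diagonal matrix independent of both. The volume of the image is upper semicontinuous under uniform convergence. By uniform integrability, it remains to show that $W$ has null image. We condition on $\Lambda$.

By scaling, $\mathrm E\operatorname{vol}W(D)=c\operatorname{vol}(D)$ for every cube $D$, with $c<\infty$. Hence the images of distinct dyadic cubes of one generation almost surely intersect in null sets.

Two disjoint closed cubes $D,D'$ of one generation have disjoint projections on some axis. A shift of $B$ or $B'$ therefore translates $W(D)$ relative to $W(D')$ by any prescribed $y$. By (P2) and Fubini's theorem,

$$\operatorname{vol}W(D)\cdot\operatorname{vol}W(D')=\int\operatorname{vol}\{(W(D)+y)\cap W(D')\}\,dy=0.$$

In each generation, the cubes with non-null image thus touch one another, so there are at most $2^p$ of them. The volumes of their images tend to zero by uniform continuity. ∎

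### S2. Proof of Theorem 1

Choose a pattern $A\ni k$ with $H(A)<1$.

**Step 1: identification on a box.** Let $U$ be an open box on which $L_A(\cdot,T)>0$. We claim that factor $k$ is identifiable on $\{t\in[0,T]:x_A(t)\in U\}$.

The closed set $x_A([0,T])$ contains $U$. For a compatible model, $\Phi=\tilde F_A^{-1}\circ F_A$ is therefore defined on $U$, and $\tilde x_A(t)=\Phi(x_A(t))$ whenever $x_A(t)\in U$.

The map $\Phi$ is continuous, because $\tilde F_A$ is a homeomorphism on the compact set $\tilde x_A([0,T])$. It is smooth, because $\tilde F_A$ has smooth local left inverses. Its Jacobian is invertible, because $\tilde F_A\circ\Phi=F_A$.

Fix $m\in A\setminus\{k\}$ and a point $x_A(t)$ of $U$. By (2.4), some pattern $\Delta$ contains $k$ but not $m$. A local left inverse of $\tilde F_\Delta$ gives a smooth $\phi$ with $\tilde x_k(u)=\phi(x_\Delta(u))$ for $u$ near $t$. Thus

$$G(y)=\Phi_k(y_A)-\phi(y_\Delta)$$

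vanishes along the curve near time $t$. Lemma 1 gives $0=\partial_mG(x(t))=\partial_m\Phi_k(x_A(t))$.

Every point of $U$ is visited, so $\Phi_k(y)=\psi(y_k)$ on $U$. Invertibility of the Jacobian gives $\psi'\neq0$ everywhere, which proves the claim.

**Step 2: existence of boxes.** The set $\{L_A(\cdot,T)>0\}$ is open and contains $x_A(t)$ for almost every $t\le T$. This proves (ii).

Some fixed box $U_0$ satisfies $P\{L_A(\cdot,1)>0\text{ on }U_0\}>0$. By (P2), so does every translate of $U_0$. By (P4), almost surely each rational translate lies in $\{L_A(\cdot,T)>0\}$ for large $T$. Finitely many translates cover a bounded open box containing $x_A(I)$. This proves (i).

**Step 3: bi-Lipschitz links.** Let all exponents equal $H$. Now $\Phi$ is bi-Lipschitz on $U$, and with $m,\Delta$ as above,

$$|\tilde x_k(u)-\tilde x_k(t)|\le C\|x_\Delta(u)-x_\Delta(t)\|.$$

Let $V\subset U$ be the set where $\Phi_k$ is differentiable and $\partial_m\Phi_k\ne0$. Suppose that $t<T$ satisfies (S.2) and $x_A(t)\in V$. Along a sequence with $z^{t,r}(1)\to e_m$, the quotient $r^{-H}\{\tilde x_k(t+r)-\tilde x_k(t)\}$ tends to $\partial_m\Phi_k(x_A(t))\neq0$. The last display makes it tend to zero, a contradiction.

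By Fubini's theorem, (S.2) holds at almost every $t$. Hence $\int_VL_A(y,T)\,dy=0$, and $V$ is null. Rademacher's theorem gives $\partial_m\Phi_k=0$ almost everywhere, so again $\Phi_k(y)=\psi(y_k)$. By invariance of domain, $\Phi$ is open. Thus $\psi$ is continuous and open, and hence strictly monotone. Step 2 is unchanged. ∎

### S3. Proof of Theorem 2

Let $I\subset(0,T)$ be an open interval and $a$ a level. Call $(I,a)$ *detachable* if, for every pattern $\Delta\ni k$, the compact sets

$$\{x_\Delta(t):t\in\bar I,\ x_k(t)=a\}\quad\text{and}\quad\{x_\Delta(u):u\in[0,T]\setminus I,\ x_k(u)=a\}$$

are disjoint.

**Lemma 3.** *Let $(I,a)$ be detachable. If $E\subseteq[0,T]$ contains $t\in I$ and $u\notin I$ with $x_k(t)=x_k(u)=a$, then factor $k$ is not identifiable on $E$.*

*Proof.* Choose $\chi_\Delta\in C_c^\infty(\mathbb R^\Delta)$ equal to 1 near the first set and 0 near the second. By compactness, there is $\delta>0$ such that $\chi_\Delta(x_\Delta(s))=1_I(s)$ whenever $s\in[0,T]$ and $|x_k(s)-a|\le\delta$.

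Take a smooth $b$ supported in $[a-\delta,a+\delta]$ with $b(a)=1$. For small $\epsilon>0$, each map

$$\Phi_\Delta(y)=y+\epsilon\, b(y_k)\chi_\Delta(y)e_k$$

is a diffeomorphism. Put $\tilde x_k=x_k+\epsilon\, b(x_k)1_I$ and $\tilde F_\Delta=F_\Delta\circ\Phi_\Delta^{-1}$ for $\Delta\ni k$. Leave all other factors and links unchanged. Then (2.3) holds, but $\tilde x_k(t)\ne\tilde x_k(u)$. ∎

**Intervals, for $h_k\ge1$.** By the shift principle, the maxima of $x_k$ over disjoint compact rational intervals almost surely differ. So $x_k$ has a unique maximizer $\tau$ on each compact rational interval $D$.

Let $D'\supset D$ be an open rational interval. Take $\chi=1$ on $D$ and $\chi=0$ outside $D'$. The shift $y\chi$ preserves $\tau$ and moves $x_\Delta(\tau)$ by $y$. It also preserves $x_\Delta(\mathbb R\setminus D')$, which is null by Lemma 2(a). Applying the shift principle and letting $D'\downarrow D$, we get almost surely

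$$x_\Delta(\tau)\ne x_\Delta(u)\quad\text{for all }u\notin D\text{ and all patterns }\Delta\ni k. \tag{S.3}$$

Let $E\subseteq[0,T]$ be an interval. Since $x_k$ is nowhere monotone, the interior of $E$ contains two disjoint compact rational intervals, on each of which the maximum exceeds both endpoint values. Let $D$ be the one with the smaller maximum $a$.

By (S.3), $(\operatorname{int}D,a)$ is detachable. By the intermediate value theorem, level $a$ is also attained in $E\setminus D$. Lemma 3 applies.

**Sets of positive measure, for $h_k>1$.** It suffices to treat integer $T$. Fix $t\in(0,T)$, and let $\mathcal E_r$ be the event that $((t-2r,t+2r),x_k(t))$ is detachable. We show that

$$P(\mathcal F)>0\quad\Longrightarrow\quad P(\mathcal E_r\cap\mathcal F)>0\text{ for all small }r. \tag{S.4}$$

Write $z=z^{t,r}$. Choose $\theta>0$ with $\theta<\min_mH_m$ and $K\theta<h_k-1$. For a set $S$ of coordinates and an integer $i$ with $1\le|i|\le T/r$,

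$$P\Big\{\min_{|u-i|\le1}\ \max_{m\in S}|z_m(u)|\le R\Big\}\le C|i|^{-2}+C_R|i|^{|S|\theta-H(S)}. \tag{S.5}$$

Indeed, on this event either some coordinate oscillates by more than $|i|^\theta$ on $[i-1,i+1]$, or $|z_m(i)|\le R+|i|^\theta$ for all $m\in S$. Both probabilities are bounded using (P1).

Choose $R$, then an integer $n>2$, then $M$, each large. For small $r$, the following then hold together with probability at least $1-P(\mathcal F)/2$:

- (a) $|z_m(u)|\le R$ for all $m$ and $|u|\le2$;
- (b) $|z_m(u)|>R$ for all $m$ and $n\le|u|\le n+1$;
- (c) $\max_{m\in\Delta}|z_m(u)|>R$ for all patterns $\Delta\ni k$ and $n\le|u|\le T/r$;
- (d) $|z_k(u)|<M$ for $|u|\le n$.

Here (a) and (d) follow from (P1). Statement (b) follows from (S.5) with $S=\{m\}$, and (c) follows by summing (S.5) with $S=\Delta$.

Let $b$ be smooth, equal to $M$ for $2\le|u|\le n$, and zero for $|u|\le1$ and $|u|\ge n+1$. Put $b_r(s)=r^{H_k}b((s-t)/r)e_k$.

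Under (a)–(d), every zero of $z_k+b$ in $[-T/r,T/r]$ has $|u|<2$ or $|u|>n$. For each pattern $\Delta\ni k$, the quantity $\max_{m\in\Delta\setminus\{k\}}|z_m(u)|$ is at most $R$ at zeros of the first kind. It exceeds $R$ at zeros of the second kind. Hence

$$P(x+b_r\in\mathcal E_r)\ge1-P(\mathcal F)/2.$$

The bound (S.1) for $b_r$ is uniform in $r\le1$. Approximate $\mathcal F$ by an event $\mathcal F'$ depending on finitely many times. For small $r$, $b_r$ vanishes at those times. The Cauchy–Schwarz inequality gives

$$P(x+b_r\in\mathcal F\triangle\mathcal F')\le C\,P(\mathcal F\triangle\mathcal F')^{1/2}.$$

Therefore $P(x+b_r\in\mathcal F)\to P(\mathcal F)$. So $P(x+b_r\in\mathcal E_r\cap\mathcal F)>0$ for small $r$, and equivalence of laws gives (S.4).

Apply (S.4) to $\mathcal F=\bigcap_{l\ge l_0}\mathcal E_{1/l}^c$. This event must be null, so $\mathcal E_{1/l}$ occurs infinitely often almost surely. By Fubini's theorem, almost every $t$ lies in arbitrarily short intervals $I$ with $(I,x_k(t))$ detachable.

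Given $E$ of positive measure, remove the exceptional times. By (P3), what remains contains distinct $t,u$ with $x_k(t)=x_k(u)$. Choose such an interval $I\ni t$ excluding $u$, and apply Lemma 3. ∎

### S4. Proof of Theorem 3

We use the relative Whitney theorem (Bröcker and Jänich, 1982, Chapter 7). If $n>2d$, a regular map from a neighbourhood of a compact set in $\mathbb R^d$ into $\mathbb R^n$ agrees on that set with a regular map defined on all of $\mathbb R^d$.

**Density, for $h_k\ge2$.** Take the increasing piecewise linear bijections of $\mathbb R$ with finitely many pieces and rational coefficients. Convolve them with a fixed even, smooth, compactly supported probability density at rational bandwidths. This gives a countable family $\mathcal P$ of diffeomorphisms. By Lemma 2(b), almost surely

$$\Psi_1(x_\Delta(s))\ne\Psi_2(x_\Delta(s'))\quad\text{for all }\psi_1,\psi_2\in\mathcal P,\ s\ne s',\ \Delta\ni k. \tag{S.6}$$

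Fix $\gamma\in C[0,T]$ and $\epsilon>0$. There are partitions $0=s_0<\cdots<s_n=T$ of arbitrarily small mesh along which the increments of $x_k$ are nonzero and alternate in sign. To obtain one, place a rising and a falling pair of times in each cell of a fine grid. Then keep the turning points of the resulting sequence, together with $0$ and $T$. Choose the mesh so that $\gamma$ oscillates by less than $\epsilon$ on each piece.

Choose $c_i$ with $c_i-x_k(s_i)$ rational. Require $c_i-\gamma(s_i)\in(\epsilon,2\epsilon)$ at the peaks of the sequence and $c_i-\gamma(s_i)\in(-2\epsilon,-\epsilon)$ at its troughs. Then $c_i-c_{i-1}$ has the sign of $x_k(s_i)-x_k(s_{i-1})$. So there is $\psi_i\in\mathcal P$ with two properties:

- near $x_k(s_l)$, for $l=i-1,i$, it is the translation sending $x_k(s_l)$ to $c_l$;
- on $x_k([0,T])$, it stays within $\epsilon$ of the segment joining $c_{i-1}$ and $c_i$.

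Put $\tilde x_k=\psi_i(x_k)$ on $[s_{i-1},s_i]$, and keep the other factors. Then $\|\tilde x_k-\gamma\|_\infty\le4\epsilon$.

For $\Delta\ni k$, both $x_\Delta$ and $\tilde x_\Delta$ are injective, by (S.6). The arcs $\tilde x_\Delta([s_{i-1},s_i])$ meet only at their junctions, near which the adjacent maps $\Psi_i^{-1}$ agree. These maps therefore glue to a local diffeomorphism $\Theta$ near $\tilde x_\Delta([0,T])$, with $\Theta\circ\tilde x_\Delta=x_\Delta$.

The map $\Theta$ is injective on this compact arc, and hence on a neighbourhood of it. Whitney's theorem applied to $F_\Delta\circ\Theta$ gives a regular $\tilde F_\Delta$ satisfying (2.3).

**No density, for $h_k<2$.** Take a pattern $A\ni k$ with $H(A)<2$. Let $Z(s,s')=x_A(s)-x_A(s')$ on $[0,\delta]\times[1,1+\delta]$, and let $\mu$ be its occupation measure. For small $\delta$, (2.2) gives $\operatorname{Var}\{Z_m(\mathbf s)-Z_m(\mathbf u)\}\ge c\|\mathbf s-\mathbf u\|^{2H_m}$. Hence

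$$\mathrm E\int|\hat\mu(\xi)|^2\,d\xi\le C\iint\|\mathbf s-\mathbf u\|^{-H(A)}\,d\mathbf s\,d\mathbf u<\infty.$$

The image of $Z$ therefore has positive volume. So it contains some fixed point with positive probability, and by (P2) the same is true of 0.

By (P4), almost surely $x_A(s)=x_A(s')$ for some $0\le s<s'$. For $T\ge s'$, (2.3) and injectivity of $\tilde F_A$ force $\tilde x_k(s)=\tilde x_k(s')$ for every compatible curve. These curves lie in a proper closed subspace. ∎

### S5. The Smooth Case

Here $h_k=\min_{\Delta\ni k}|\Delta|\ge2$, so only Theorems 2 and 3 need proof. We use Bulinskaya's lemma (Azaïs and Wschebor, 2009, Proposition 6.11). A $C^1$ random field from an open subset of $\mathbb R^p$ to $\mathbb R^q$, with $q>p$ and locally uniformly bounded one-point densities, almost surely misses 0.

Let $S$ be any set of at least two coordinates. Apply the lemma to $\dot x_S(s)$ and, for $s\ne s'$, to

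$$\big(x_S(s)-x_S(s'),\ \dot x_S(s)\cos\alpha+\dot x_S(s')\sin\alpha\big).$$

If $|S|\ge3$, apply it also to $x_S(s)-x_S(s')$. These Gaussian vectors are nondegenerate, because the spectral densities are positive.

It follows that $x_S$ has nonzero velocity and that its self-crossings are not tangential. There are thus finitely many crossings on $[0,T]$, and none if $|S|\ge3$. Each $\dot x_m$ is analytic and not identically zero, so it has finitely many zeros on $[0,T]$.

**Proof of Theorem 2.** Let $t\in(0,T)$ be neither a crossing time nor a zero of any $\dot x_m$. Choose an open interval $I\ni t$ on which every $x_m$ has a smooth inverse $\tau_m$.

For each pattern $\Delta\ni k$, pick $m\in\Delta\setminus\{k\}$. Choose $\chi_\Delta\in C_c^\infty(\mathbb R^\Delta)$ equal to 1 near $x_\Delta(t)$ and 0 on $x_\Delta([0,T]\setminus I)$. Let $I'\subset I$ be a neighbourhood of $t$ on which every $\chi_\Delta(x_\Delta(\cdot))$ equals 1.

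For $\eta\in C_c^\infty(I')$, extend $\eta\circ\tau_m$ by zero and set

$$\Phi_\Delta(y)=y+\eta(\tau_m(y_m))\chi_\Delta(y)e_k.$$

Then $\Phi_\Delta(x_\Delta)=x_\Delta+\eta e_k$ on $[0,T]$. The map $\Phi_\Delta$ is a diffeomorphism whenever $\|\eta\|_\infty\|\partial_k\chi_\Delta\|_\infty<1$. So $x+\eta e_k$ is compatible for all $\eta$ of sufficiently small supremum norm.

A set $E$ of positive measure contains such a time $t$, together with other times $u$ arbitrarily close to it. Choose $\eta(t)=0$ and $\eta(u)=x_k(t)-x_k(u)\neq0$. This creates a tie between two distinct true values, contrary to Definition 1. ∎

**Proof of Theorem 3.** Let $h_k\ge3$. For each pattern $\Delta\ni k$, the curve $x_{\Delta\setminus\{k\}}$ has nonzero velocity and finitely many crossings. The smooth functions $g$ that take different values at the two times of each of these crossings are dense in $C[0,T]$.

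Take $\tilde x_k=g$ and keep the other factors. Both $x_\Delta$ and $\tilde x_\Delta$ are then smoothly embedded arcs. Their tubular neighbourhoods are related by a diffeomorphism $\Theta$ with $\Theta\circ\tilde x_\Delta=x_\Delta$. Whitney's theorem gives compatible links, as in S4.

Finally, let $h_k=2$, and let $A\ni k$ be a pattern of size two. The law of $x_A$ has full support in $C([0,1],\mathbb R^2)$, and a transversal crossing survives small uniform perturbations. A crossing thus has positive probability, and by (P4) one eventually occurs. It imposes a tie on every compatible curve, which excludes density. ∎

## References

Azaïs, J.-M. and Wschebor, M. (2009). *Level Sets and Extrema of Random Processes and Fields*. Wiley.

Berman, S. M. (1973). Local nondeterminism and local times of Gaussian processes. *Indiana University Mathematics Journal* **23**, 69–94.

Bröcker, T. and Jänich, K. (1982). *Introduction to Differential Topology*. Cambridge University Press.

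Chen, Y., Li, X. and Zhang, S. (2020). Structured latent factor analysis for large-scale data: Identifiability, estimability, and their implications. *Journal of the American Statistical Association* **115**, 1756–1770.

Dalang, R. C., Mueller, C. and Xiao, Y. (2017). Polarity of points for Gaussian random fields. *Annals of Probability* **45**, 4700–4751.

Geman, D. and Horowitz, J. (1980). Occupation densities. *Annals of Probability* **8**, 1–67.

Lévy, P. (1940). Le mouvement brownien plan. *American Journal of Mathematics* **62**, 487–550.

Lyu, Q., Fu, X., Wang, W. and Lu, S. (2022). Understanding latent correlation-based multiview learning and self-supervision: An identifiability perspective. *ICLR*. arXiv:2106.07115.

Matthes, S., Han, Z. and Shen, H. (2026). Mechanistic independence: A principle for identifiable disentangled representations. *ICLR*. arXiv:2509.22196.

Pitt, L. D. (1978). Local times for Gaussian vector fields. *Indiana University Mathematics Journal* **27**, 309–330.

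Schell, A. and Oberhauser, H. (2023). Nonlinear independent component analysis for discrete-time and continuous-time signals. *Annals of Statistics* **51**, 487–518.

Singer, A. and Coifman, R. R. (2008). Non-linear independent component analysis with diffusion maps. *Applied and Computational Harmonic Analysis* **25**, 226–239.

Talagrand, M. (1998). Multiple points of trajectories of multiparameter fractional Brownian motion. *Probability Theory and Related Fields* **112**, 545–563.

von Kügelgen, J., Sharma, Y., Gresele, L., Brendel, W., Schölkopf, B., Besserve, M. and Locatello, F. (2021). Self-supervised learning with data augmentations provably isolates content from style. *NeurIPS* **34**.

Wang, X., Zhang, Y. and Shi, J. Q. Identification and estimation of general nonlinear structured latent factor model for functional data. Manuscript.

Yao, D., Xu, D., Lachapelle, S., Magliacane, S., Taslakian, P., Martius, G., von Kügelgen, J. and Locatello, F. (2024). Multi-view causal representation learning with partial observability. *ICLR*. arXiv:2311.04056.

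Zheng, Y., Ng, I. and Zhang, K. (2022). On the identifiability of nonlinear ICA: Sparsity and beyond. *NeurIPS* **35**. arXiv:2206.07751.
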